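# On the High-SNR Limits of Mismatch Adaptation in Energy Harvesting Source-Channel Coding With Leakage and a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is sent over a Gaussian channel in the continuous-time energy harvesting model of Shahrbaf Motlagh, Badiei Khuzani and Mitran, to which we add a reconstruction deadline $W$. Energy packets arrive at Poisson rate $\delta$, and their sizes satisfy mild conditions that cover the exponential law. The finite battery has a smooth leakage rate that vanishes only at zero charge, with slope $\gamma>0$. Let $\rho$ be the inverse noise power, $b$ the number of channel uses per source symbol, and $\theta=\delta/\gamma$.

For $\theta<b$ and $\rho\to\infty$, we find a sharp threshold at $W=(b-\theta)\ln\rho/\delta$. For deadlines below it by a fixed factor, the minimum distortion is asymptotic to $K\rho^{-\theta}e^{-\delta W}$, with $K$ explicit. For deadlines above it by a fixed factor, the deadline costs nothing asymptotically. Successive refinement attains both limits.

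Adapting the mismatch factor does not suffice. A scheme that sends each symbol only once needs $-(b/\theta)\ln(1-\theta/b)$ times as much delay to reach a given distortion exponent in $(\theta,b]$. This factor is exact, and it is unbounded as $\theta\uparrow b$. At $\theta=b$, which includes the main leaky example of the original paper, the two kinds of scheme differ in distortion by a factor $(\ln\rho)^{b+1+o(1)}$ at suitable deadlines.

## I. Introduction

A sensor that lives on harvested energy must keep reporting through periods in which no energy arrives. An ideal battery bridges such a period by spending slowly. A leaky battery loses its charge whether or not the charge is used, and the remaining remedy is to let the data wait.

Shahrbaf Motlagh, Badiei Khuzani and Mitran [1] proposed to adapt both the power and the *mismatch factor*, the number of channel uses spent on a source symbol, to the charge of a leaky battery. A varying mismatch factor makes symbols wait, and [1] constrains this only through a long-run balance condition. Their distortion lower bound does not involve the leakage, and they point out that it is loose for a leaky battery. Two questions remain. How much delay does their performance require, and is mismatch adaptation the best use of that delay? We study both at high SNR, for a Gaussian source and channel.

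### A. Contributions

We assume Poisson energy arrivals of rate $\delta$ and a smooth leakage rate that behaves like $\gamma z$ at small charge $z$. The exact conditions are [E1], [E2] and [L1] below. Write $\theta=\delta/\gamma$, let $b$ be the bandwidth ratio, and let the inverse noise power $\rho$ tend to infinity.

- For $\theta<b$, we prove the lower bound $(1-o(1))K\rho^{-\theta}e^{-\delta W}$ for all causal policies, uniformly in the deadline $W$ (Theorem 1). The bound of [1] is of order $\rho^{-b}$.
- We construct a layered scheme that attains this bound, including the constant $K$, when $\delta W\le d\ln\rho$ with $d<b-\theta$. When $\delta W\ge d\ln\rho$ with $d>\max\{b-\theta,0\}$, a second layered scheme comes within a factor $1+o(1)$ of a lower bound that holds without any deadline (Theorem 2).
- For $\theta<b$ and $\delta W=d\ln\rho$, the optimal distortion exponent is therefore $\min\{b,\theta+d\}$. We prove that mismatch adaptation, even with arbitrary use of the past and any service order, has exponent exactly $\min\{b,\theta+\eta d\}$, with an explicit $\eta<1$ (Theorem 3).
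- We treat the critical case $\theta=b$ (Theorem 4). In the example of [1] with leakage $1-e^{-z}$, a deadline of $2\ln\ln\rho$ lets layering beat every mismatch adaptation scheme with that deadline by a factor $(\ln\rho)^{2-o(1)}$.

### B. Related Work

The storage model comes from [1] and, without leakage, from [2]. For ideal batteries, [3] and [4] bound the speed at which utility and distortion approach their limits as the battery and data buffer grow. Online distortion minimization within a constant additive gap is achieved in [5]. These results do not determine the decay of distortion with SNR for a fixed leaky battery. Offline transmission with constant leakage is treated in [6].

The closest treatment of deadlines is by Orhan, Gündüz and Erkip [7]. They allow the bits of a Gaussian source block to be spread over its delay window, and our constraint (5) is the continuous form of their causality and delay constraints. Their problem is offline, over a finite horizon, and without leakage.

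The distortion exponent, and the use of layering to improve it, are established ideas for fading channels [8], [9]. There the transmitter hedges against an unknown channel state. Here it knows the present state and hedges against the unknown time of the next energy packet. A logarithmic high-SNR penalty caused by random harvested power appears, for outage probability, in [10]. The ratio $\delta/\gamma$ is the classical small-amplitude exponent of exponentially decaying shot noise [11]. We know of no earlier determination of the trade-off among leakage, delay and distortion studied here.

Sections II and III set up the model and the problem. Section IV contains the main results, and Section V treats the critical case. Section VI evaluates the formulas, and Section VII concludes.

## II. Preliminaries

### A. Communication Model

The source is i.i.d. Gaussian with unit variance, and distortion is squared error. The channel adds white Gaussian noise of power $1/\rho$ and offers $b>0$ uses per source symbol. The setting of [1] has $b=1$.

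As in [1], coding blocks are long in symbols and short in time, so the source is a fluid. One unit of it is generated per unit time, and "symbol $s$" means the part generated at time $s$. We measure rates in half-nats. A symbol described at rate $x$ then has distortion $e^{-x}$, and at power $p(t)$ the channel carries

$$C(t)=b\ln(1+\rho p(t)). \tag{1}$$

Throughout, $n=\ln\rho$ and $u_+=\max\{u,0\}$. Positive constants $c$, and constants in $O(\cdot)$, may depend on the model and on parameters fixed within a proof. They never depend on $\rho$ or $W$.

### B. Storage Model

The battery has capacity $L<\infty$ and is full at time $T_0=0$. A packet of size $E_j$ at time $T_j$ changes the charge from $Z$ to $\min\{L,Z+E_j\}$. Between packets,

$$\dot Z=-p-\ell(Z),\qquad Z\ge0. \tag{2}$$

We assume the following throughout.

**[E1]** The times $T_1,T_2,\dots$ form a Poisson process of rate $\delta$. The sizes are i.i.d., positive and independent of the times.

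**[E2]** $\mathbb P[E\ge L]>0$, and $\mathbb E[E^{-\nu}]<\infty$ for some $\nu>0$.

**[L1]** $\ell\in C^2[0,L]$, $\ell(0)=0$, $\ell'(0)=\gamma>0$, and $\ell>0$ on $(0,L]$.

These conditions cover the exponential packets and the leakage $1-e^{-z}$ of [1], as well as linear self-discharge. Put $\theta=\delta/\gamma$. After decreasing $\nu$, we may assume $\nu\le\theta$.

A packet with $E\ge L$ is called *filling*. Every power policy that we construct depends only on the arrivals since the last filling packet. It therefore has a stationary version, in which we compute expectations. In that version the time since the last packet is exponential with rate $\delta$, and it is independent of the history as seen from that packet.

A change of variable makes the leakage linear. Let

$$\phi(z)=z\exp\int_0^z\Big(\frac{\gamma}{\ell(y)}-\frac1y\Big)dy,\qquad Y=\phi(Z).$$

The integrand is bounded by [L1]. Hence $\phi'\ell=\gamma\phi$, $\phi'(z)=1+O(z)$, and $\phi'$ is bounded away from zero.

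Call $[T_j,T_{j+1})$ *gap* $j$, and call $a=t-T_j$ the *age* in that gap. Let $Y_j$ be the value of $Y$ just after packet $j$. By (2),

$$e^{\gamma a}Y(T_j+a)=Y_j-\int_0^a e^{\gamma v}\phi'(Z(T_j+v))\,p(T_j+v)\,dv. \tag{3}$$

In particular $0\le Y\le Y_je^{-\gamma a}$. Let $p(a)$ be the power used at age $a$ if no further packet arrives. Then, for every $a_0\ge0$,

$$\int_{a_0}^\infty e^{\gamma a}p(a)\,da\le\big(1+O(e^{-\gamma a_0})\big)Y_j\le c_0, \tag{4}$$

where $c_0$ depends only on $\ell$ and $L$.

**Lemma 1.** *Let $0<\epsilon\le1$. If a stationary policy keeps $Y(T_j+a)\ge\epsilon Y_je^{-\gamma a}$ in every gap, then $\mathbb E[Y_j^{-\theta-\nu/2}]$ is bounded by a constant that depends only on $\epsilon$ and the storage model.*

**Lemma 2.** *Let $A(t)$ be the time since the last point of a Poisson process of rate $\delta'$. Let $0<\zeta<\delta'$, $h>0$ and $B=\zeta/(\delta'-\zeta)$. Then*

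$$\mathbb E\Big[\exp\Big(\zeta\int_0^T\min\{1,A(t)/h\}\,dt\Big)\,\Big|\,A(0)=a\Big]\le e^{BT/h}\,(1+Ba/h).$$

Both lemmas are proved in Appendix A.

## III. Problem Formulation

Symbol $s$ must be reconstructed by time $s+W$.

**Definition 1.** A *policy* is a pair of nonnegative measurable processes $(p,x)$. The power $p(t)$ depends only on the arrivals up to $t$ and satisfies (2). The rate $x(s)$ depends only on the arrivals up to $s+W$. On every arrival path,

$$\int_u^v x(s)\,ds\le\int_u^{v+W}C(t)\,dt\qquad\text{for all }0\le u\le v. \tag{5}$$

The distortion of the policy is $D=\limsup_{T\to\infty}T^{-1}\mathbb E\int_0^Te^{-x(s)}ds$. Its infimum over all policies is $D^*(\rho,W)$.

**Remark 1.** Inequality (5) is the usual cut-set bound, and it does not assume separate source and channel coding. Condition on the arrivals, and let $p(t)$ and $e^{-x(s)}$ be the conditional mean power and minimum mean squared error. The symbols of $[u,v]$ are independent of the channel outputs before $u$, and they are estimated from the outputs up to $v+W$. The rate-distortion and capacity bounds on mutual information then give (5).

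**Definition 2.** A *layered* policy causally divides $C(t)$ among the symbols of $[t-W,t]$, and $x(s)$ is the total rate received by symbol $s$.

A *single-pass* policy causally selects unsent symbols from $[t-W,t]$, at a volume rate $q(t)\ge0$. Each selected symbol receives $x=C(t)/q(t)$ and is never sent again. Symbols that are never selected have $x=0$. The infimum of $D$ over single-pass policies is $D_{\rm sp}(\rho,W)$.

Layered policies are realized by time sharing, because the Gaussian source is successively refinable [12]: descriptions of rates $x_1,x_2,\dots$ can together achieve distortion $e^{-\sum x_i}$. As with the codeword lengths in [1], the receiver knows the schedule.

Single-pass policies are the architecture of [1] under a deadline, with mismatch factor $\kappa(t)=b/q(t)$. We allow them to use the whole past, to reorder symbols and to discard symbols. For $W=0$ the best choice is $x=C$, which is the constant mismatch factor.

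Let $\bar C(\rho)$ be the supremum of $\limsup_T T^{-1}\mathbb E\int_0^TC(t)\,dt$ over causal power policies. Jensen's inequality, (5) and conservation of energy give

$$D_{\rm sp}(\rho,W)\ge D^*(\rho,W)\ge D_\infty(\rho):=e^{-\bar C(\rho)}\ge\big(1+\rho\delta\,\mathbb E[\min\{E,L\}]\big)^{-b}. \tag{6}$$

For $b=1$ and exponential packets, the last expression is the lower bound of [1]. The deadline-free schemes of [1] also have distortion at least $D_\infty$, since $\mathbb E[qe^{-C/q}]\ge e^{-\mathbb E C}$ when $\mathbb E q=1$.

Our lower bounds are proved gap by gap. Suppose that each symbol is charged to at most one gap, and that symbols charged to gap $j$ are generated before $T_{j+1}$. Let $J_j$ be their expected total distortion, given the history up to $T_j$. The gaps that start by time $T$ are charged an expected volume of at most $1/\delta$ generated after $T$. Hence

$$D\ge\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{T_j\le T}J_j. \tag{7}$$

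In particular, $D\ge\delta J$ if every $J_j$ is at least a constant $J$. Within a gap, $p(a)$, $C(a)$, $x(a)$ and $q(a)$ denote the values at age $a$ along the continuation with no further packet. Given the history, these functions are deterministic.

## IV. Main Results

### A. Distortion Lower Bound

Let $\bar Y_j$ be the value of $Y_j$ for a battery that is never used, and let $\bar Y$ have its stationary law. By comparison of solutions of (2), $Y_j\le\bar Y_j$ under every policy. For $\theta<b$, define

$$K_0=b\,\gamma^{-\theta}\Big(\frac{1+\theta}{b-\theta}\Big)^{1+\theta},\qquad K=K_0\,\mathbb E[\bar Y^{-\theta}]. \tag{8}$$

Lemma 1 shows that $K$ is finite. If every packet is filling and $\ell(z)=\gamma z$, then $K=K_0L^{-\theta}$.

**Theorem 1.** *Let $\theta<b$. As $\rho\to\infty$, uniformly in $W\ge0$,*

$$D^*(\rho,W)\ge(1-o(1))\,K\rho^{-\theta}e^{-\delta W}.$$

*Proof.* Charge each symbol to the gap in which it is generated. The gap lasts beyond age $a+W$ with probability $e^{-\delta(a+W)}$. Together with (5), this gives

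$$J_j\ge e^{-\delta W}\int_0^\infty e^{-\delta a-x(a)}da,\qquad \int_u^\infty x(a)\,da\le\int_u^\infty C(a)\,da\quad(u\ge0). \tag{9}$$

The last integral is finite by (4).

We compare the policy with an explicit profile. Put

$$\sigma=\frac{\gamma+\delta}{b+1},\qquad \omega=\gamma-\sigma=b\sigma-\delta>0,$$

so that $\sigma/\omega=(1+\theta)/(b-\theta)$. For an energy budget $y>0$, define

$$\tau=\frac1\gamma\ln\frac{\rho y\gamma\omega}{\sigma},\qquad p^\circ(a)=\frac{e^{\sigma(\tau-a)_+}-1}{\rho},\qquad x^\circ(a)=b\sigma(\tau-a)_+. \tag{10}$$

Then $x^\circ=b\ln(1+\rho p^\circ)$, and direct integration gives

$$\int_{\mathbb R}e^{\gamma a}p^\circ\,da=y,\qquad \delta\int_{\mathbb R}e^{-\delta a-x^\circ}da=\frac{b\sigma}{\omega}e^{-\delta\tau}=K_0(\rho y)^{-\theta}. \tag{11}$$

Fix $y_0>0$, consider a gap with $\bar Y_j\ge y_0$, and take $y=\bar Y_j$. All remaining integrals in this proof run over $a\ge\sqrt n$. Since $\tau-\sqrt n\to\infty$ uniformly, this changes the integrals in (11) by factors $1-o(1)$. By (4),

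$$\int e^{\gamma a}(p-p^\circ)\,da\le o(1)\,y. \tag{12}$$

The weight $w(a)=e^{-\delta\tau-\omega(\tau-a)_+}$ is positive and nondecreasing. It is thus a positive mixture of indicators of half-lines, and (9) implies $\int wx\le\int wC$. We also have the pointwise inequalities

$$e^{-\delta a-x}\ge e^{-\delta a-x^\circ}-w\,(x-x^\circ),\qquad w\,(C-x^\circ)\le b\rho e^{-(\delta+\gamma)\tau}e^{\gamma a}(p-p^\circ).$$

For $a\le\tau$ we have $w=e^{-\delta a-x^\circ}$, and these are the tangent inequalities for the exponential and the logarithm. For $a>\tau$ we have $x^\circ=p^\circ=0$, and they follow from $e^{-x}\ge1-x$, $w\ge e^{-\delta a}$ and $C\le b\rho p$.

Combine these inequalities with (12), and note that $\rho ye^{-\gamma\tau}$ is a constant. We obtain

$$\delta\int e^{-\delta a-x}da\ge\delta\int e^{-\delta a-x^\circ}da-o(e^{-\delta\tau})=(1-o(1))K_0(\rho\bar Y_j)^{-\theta}.$$

The error depends on neither the policy nor $W$. The sequence $\bar Y_j$ regenerates at filling packets, so (7) and (9) give

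$$D\ge(1-o(1))K_0\rho^{-\theta}e^{-\delta W}\,\mathbb E[\bar Y^{-\theta};\bar Y\ge y_0].$$

Letting $y_0\downarrow0$ completes the proof. ∎

### B. Achievable Layered Schemes

**Theorem 2.** *As $\rho\to\infty$, the following hold, with the upper bounds attained by layered policies.*

*(a) If $\theta<b$ and $0<d<b-\theta$, then uniformly over $0\le\delta W\le d\ln\rho$,*

$$D^*(\rho,W)=(1+o(1))\,K\rho^{-\theta}e^{-\delta W}.$$

*(b) For any $\theta$, if $d>(b-\theta)_+$, then uniformly over $\delta W\ge d\ln\rho$,*

$$D^*(\rho,W)=(1+o(1))\,D_\infty(\rho)=\Theta(\rho^{-b}).$$

In the range of (a), the optimum is asymptotically the best constant-mismatch distortion times the probability that no packet arrives before the deadline.

*Proof of (a).* The lower bound is Theorem 1.

*Power.* Fix $0<\epsilon<1/2$. In gap $j$, take (10) with $y=(1-2\epsilon)Y_j$, and use

$$p(a)=p^\circ(a)+n^{-2}Y_je^{-\gamma a}\,\mathbf 1\{a\le\tau\}.$$

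Uniformly in $Y_j$, we have $\tau\le O(n)$, and both $\sup_{a\ge0}p$ and $\int_0^\infty p$ are $O(\rho^{-\omega/\gamma}+n^{-2})$. Since $\phi'(Z)\le1+O(Y_je^{-\gamma a})$, the integral in (3) is at most

$$\int_0^\infty e^{\gamma a}p\,da+O(Y_j)\int_0^\infty p\,da\le(1-2\epsilon+o(1))Y_j.$$

For large $\rho$ the policy is therefore feasible, and it keeps $Y\ge\epsilon Y_je^{-\gamma a}$. Also $p=O(Y_je^{-\gamma a})=O(Y)$, so $\dot Y\ge-\Gamma Y$ for a constant $\Gamma$.

Because $p\to0$ uniformly, Gronwall's inequality from the last filling packet gives $Y_j\to\bar Y_j$ almost surely. Lemma 1 supplies uniform integrability, so $\mathbb E[Y_j^{-\theta}]\to\mathbb E[\bar Y^{-\theta}]$.

Write $R=\tau-a$. From the definitions,

$$\gamma R\ge n+\ln Y-O(1),\qquad C\ge b\sigma R_+,\qquad C\ge b\gamma R-O(\ln n). \tag{13}$$

*Layers.* Choose $\alpha_0>\theta/b$, $\alpha_1>d/b$ and $\alpha_2>0$ with sum one. When $R\le\sqrt n$, give all of $C(t)$ to the newest symbol $t$. Otherwise divide it as follows:

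- a share $\alpha_0$ goes to symbol $t$;
- a share $\alpha_1$ is spread evenly over the symbols of $[t-W,t]$;
- a share $\alpha_2$ goes to symbol $t-W$.

If $W=0$, all three shares go to symbol $t$.

Let $x_0(s)$ be the first layer of symbol $s$, which is $C(s)$ or $\alpha_0C(s)$. By (13),

$$\mathbb E[e^{-x_0}]\le\mathbb E[\delta e^{-\delta\tau}]\Big(\int_{-\infty}^{\sqrt n}e^{\delta R-b\sigma R_+}dR+n^{O(1)}\int_{\sqrt n}^\infty e^{-(\alpha_0b\gamma-\delta)R}dR\Big).$$

The second term is $o(1)$, because $\alpha_0b\gamma>\delta$. Hence (11) gives

$$\mathbb E[e^{-x_0}]\le(1+o(1))(1-2\epsilon)^{-\theta}K\rho^{-\theta}. \tag{14}$$

This settles $W=0$.

*Refinement.* Let $W>0$ and $h=\sqrt n$. Call a packet *large* if $E\ge e^{-\sqrt n}$. By [E2], large packets have rate $\delta_n=\delta-O(e^{-\nu\sqrt n})$, so $e^{-\delta_nW}=(1+o(1))e^{-\delta W}$. For a time $h$ after a large packet we have $Y\ge e^{-O(\sqrt n)}$. By (13), $R>\sqrt n$ and $C\ge(1-o(1))bn$ throughout that time.

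Fix a symbol $s$. The first large packet after $s$ opens an interval of length $h$. The first large packet after that interval opens another, and so on. The waiting times between intervals are i.i.d. exponential with rate $\delta_n$.

Each interval completed by $s+W$ gives the symbol rate at least $(1-o(1))\alpha_1bnh/W$. Since $\delta W\le dn$ and $\alpha_1b>d$, this is at least $\mu h$ for a constant $\mu>\delta$. If $s+W$ lies inside an interval, the third layer adds at least $\alpha_2bn/2$.

Suppose exactly $k$ intervals are completed. Then the first $k+1$ waiting times sum to more than $W-(k+1)h$. If $s+W$ lies in no interval, they sum to more than $W-kh$. For any real $v\le W$, the probability that this sum exceeds $v$ is at most $e^{-\delta_nv}(1+\delta W)^k$. Therefore, conditionally on the history up to $s$,

$$\mathbb E\big[e^{-(x(s)-x_0(s))}\big]\le e^{-\delta_nW}\big(1+e^{\delta h-\alpha_2bn/2}\big)\sum_{k\ge0}\big[(1+\delta W)e^{-(\mu-\delta)h}\big]^k=(1+o(1))e^{-\delta W}.$$

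Multiply by (14) and let $\epsilon\downarrow0$. ∎

For part (b) we need a power policy that is nearly throughput-optimal and also keeps a reserve for long gaps. Fix $0<e_0\le L$. From now on, $A(t)$ is the time since the last packet of size at least $e_0$. Such packets have rate $\delta'=\delta\,\mathbb P[E\ge e_0]$, which tends to $\delta$ as $e_0\downarrow0$.

**Lemma 3.** *Fix $\gamma'>\gamma$ and $\epsilon_1>0$. There is $c\in(0,1]$ such that, for every $\rho$, some power policy depending only on the arrivals since the last filling packet satisfies*

$$p(t)\ge c\,e^{-\gamma'A(t)},\qquad \mathbb E[C]\ge\bar C(\rho)-\epsilon_1.$$

The proof is in Appendix B.

*Proof of (b).* The lower bound is (6). Since $D^*$ is nonincreasing in $W$, we may take $\delta W=dn$. Choose $\alpha\in(0,1)$ with $\alpha b<\theta$ and $(1-\alpha)b<d$. Then choose $e_0$, $\gamma'>\gamma$, $\zeta<\delta'$ and $r>1$ such that

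$$r\alpha b\gamma'<\zeta,\qquad r(1-\alpha)b\delta/d<\zeta. \tag{15}$$

Use the power policy of Lemma 3, and put $h=\sqrt n$. Spread a share $\alpha$ of $C(t)$ evenly over the symbols of $[t-h,t]$, and the rest over those of $[t-W,t-h]$. With $g(t)=\ln(1/\rho+p(t))$,

$$x(0)=bn+\frac{\alpha b}{h}\int_0^hg(t)\,dt+\frac{(1-\alpha)b}{W-h}\int_h^Wg(t)\,dt.$$

For $\rho\ge1$ we have

$$\mathbb E[e^{g}]\le1+\delta L,\qquad -g\le\min\{n,\gamma'A\}+O(1). \tag{16}$$

All moments of $g$ are thus bounded uniformly in $\rho$. In particular $\mathbb E[C]=bn+O(1)$, and $D_\infty=\Theta(\rho^{-b})$.

If a filling packet falls in $(0,t]$, then $g(t)$ is determined by the arrivals in that interval. By Hölder's inequality, the covariance of $g(0)$ and $g(t)$ is $O(e^{-ct})$. Hence $x(0)-\mathbb E[C]\to0$ in probability.

It remains to prove uniform integrability. Apply Jensen's inequality to the average over $[0,h]$, and use (15) and (16). For large $n$,

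$$\mathbb E\big[e^{-r(x(0)-bn)}\big]\le O(1)\sup_{0\le v\le h}\mathbb E\exp\Big(\zeta A(v)+\zeta\int_v^W\min\{1,\gamma'A(t)/n\}\,dt\Big).$$

By Lemma 2, the right side is at most $O(1)\,e^{B\gamma'W/n}\,\mathbb E[e^{\zeta A}(1+B\gamma'A/n)]$. This is bounded, because $W=O(n)$ and $A$ is exponential with rate $\delta'>\zeta$. Therefore

$$\mathbb E[e^{-x(0)}]=(1+o(1))e^{-\mathbb E[C]}\le(1+o(1))e^{\epsilon_1}D_\infty.$$

Let $\epsilon_1\downarrow0$. ∎

Monotonicity in $W$ and (6) settle the exponent at the threshold itself. Thus, for $\theta<b$ and every fixed $d\ge0$,

$$D^*\big(\rho,\,d\ln\rho/\delta\big)=\rho^{-\min\{b,\;\theta+d\}+o(1)}. \tag{17}$$

### C. An Adaptive Bandwidth Mismatch Factor

A layered transmitter can send a coarse description while its charge lasts and refine it if energy returns. A single-pass transmitter must fix the final quality when it sends. Short gaps are much more likely than long ones, so it has to send fine descriptions, and it falls behind. The next theorem gives the exact cost.

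**Theorem 3.** *Let $\theta<b$ and*

$$\eta=\frac{\theta/b}{-\ln(1-\theta/b)}\in(0,1).$$

*For all $\rho\ge1$ and $W\ge0$,*

$$D_{\rm sp}(\rho,W)\ge c\,\big(\rho^{-b}+\rho^{-\theta}e^{-\eta\delta W}\big). \tag{18}$$

*For every fixed $d\ge0$, as $\rho\to\infty$,*

$$D_{\rm sp}\big(\rho,\,d\ln\rho/\delta\big)=\rho^{-\min\{b,\;\theta+\eta d\}+o(1)}. \tag{19}$$

For the lower bound, we charge to a gap the symbols sent during it, and also the symbols generated during it that are never sent. No symbol is charged twice.

**Lemma 4.** *Let $\Psi(r)=1+r+\ln(1+r)$. For every single-pass policy, every gap, and all $0\le u\le t\le H/\delta$,*

$$J_j\ge e^{-H}\Big[\int_u^t\Big(1-\frac{C(a)}{\Psi(H-\delta a)}\Big)da-W\Big]. \tag{20}$$

*Proof.* Symbols sent at age $a$ contribute expected distortion with density $f(a)=e^{-\delta a}q\,e^{-C/q}$, which is zero when $q=0$. Put $r=H-\delta a$. The tangent to $e^{-x}$ at $x=\Psi(r)-1$ gives

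$$f(a)\ge\frac{e^{-H}}{1+r}\big(q\Psi(r)-C\big).$$

Since $1+r\le\Psi(r)$, it follows that $q\le C/\Psi(r)+e^Hf$.

The gap lasts beyond age $t$ with probability $e^{-\delta t}\ge e^{-H}$. In that event, symbols generated at ages in $[u,t-W]$ can be sent only at ages in $[u,t]$. A volume of at least $(t-u-W-\int_u^tq)_+$ is then lost, with distortion one. Hence

$$J_j\ge\int_u^tf\,da+e^{-H}\Big(t-u-W-\int_u^tq\,da\Big).$$

Substituting the bound on $q$ gives (20). ∎

*Proof of Theorem 3.* Put $k=b/\theta>1$. For every $m>0$,

$$m+\int_0^{m/(k-1)}\Big(1-\frac{kv}{v+m}\Big)dv=km\ln\frac{k}{k-1}=\frac m\eta. \tag{21}$$

The integrand is negative beyond the upper limit.

*Lower bound.* Let $t_*=n/\gamma$. We use the inequality

$$\ln(1+UV)\le(\ln U)_++V\qquad(U>0,\ V\ge0). \tag{22}$$

It gives $C(a)\le b\gamma(t_*-a)_++b\,e^{\gamma a}p(a)$. Choose

$$m=\eta(W+bc_0+1),\qquad t=t_*+m,\qquad H=\delta t,\qquad u=t_*-\frac{m}{k-1}.$$

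Then $e^{-H}$ is a constant times $\rho^{-\theta}e^{-\eta\delta W}$.

Suppose $u\ge0$. Using $\Psi(r)\ge\max\{1,r\}$, (4) and (21), the bracket in (20) is at least $m/\eta-bc_0-W=1$. Thus $D_{\rm sp}\ge\delta e^{-H}$ by (7).

Suppose $u<0$. Then $H>k\delta t_*=bn$, so $D_{\rm sp}\ge c\rho^{-b}\ge ce^{-H}$ by (6). In both cases, combining with (6) proves (18).

*Upper bound.* The case $d=0$ is Theorem 2(a) with $W=0$. Let $d>0$, and fix $\Delta$ with $\theta<\Delta<\min\{b,\theta+\eta d\}$. Take $\gamma'>\gamma$ and $\zeta<\delta'$, and put $\theta'=\zeta/\gamma'$. Let $\eta'$ be the value of $\eta$ with $\theta'$ in place of $\theta$. If $\gamma'$ and $\zeta$ are close enough to $\gamma$ and $\delta$, then

$$I:=\frac{\Delta-\theta'}{\zeta\eta'}<\frac d\delta.$$

Use the power policy of Lemma 3. With $h=\sqrt n$ and $n'=n+\ln c-\gamma'h$, it gives

$$C(t)\ge b\big(n'-\gamma'(A(t)-h)_+\big)_+.$$

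Call $t$ *dry* if $A(t)>h$, and let $G(t)$ be the amount of dry time in $[t-n^{5/4},t]$. Define the target rate

$$X(t)=\big(\Delta n'-\zeta G(t)\big)_+.$$

While $X>0$, serve the symbols in order at rate $q=C/X$, reduced to $q=1$ when no symbol is waiting and $C\ge X$. When $X=0$, discard all waiting and incoming symbols. The backlog $Q(t)$ equals the waiting time of the oldest waiting symbol. We show that $Q\le In'\le W$.

Consider a busy period starting at $t_0$, and first restrict to $t-t_0\le n^{5/4}/2$. Let $g(t)$ be $(A(t_0)-h)_+$ plus the dry time in $[t_0,t]$. Then

$$(A(t)-h)_+\le g(t),\qquad G(t)\ge\min\{g(t),n^{5/4}/2\}.$$

Since $X>0$ in a busy period, $g(t)\le G(t)<\Delta n'/\zeta$ for large $n$. At dry times,

$$\dot g=1,\qquad \dot Q\le1-\frac{b(n'-\gamma'g)_+}{\Delta n'-\zeta g}.$$

At other times, $\dot g=0$ and $\dot Q\le1-b/\Delta<0$. The total increase of $Q$ is therefore at most

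$$\int_0^{\Delta n'/\zeta}\Big(1-\frac{b(n'-\gamma'g)_+}{\Delta n'-\zeta g}\Big)_+dg\le In'.$$

The last step is (21) with $k=b/\theta'$ and $m=(\Delta-\theta')n'/\zeta$.

The dry time in the busy period is $O(n)$. So is the remaining time, during which $Q$ falls at a rate bounded away from zero. The busy period thus ends before our restriction on $t-t_0$ applies, and every deadline is met.

Symbol $s$ is sent or discarded at some time in $[s,s+W]$. Hence $x(s)\ge\Delta n'-\zeta G^+(s)$, where $G^+(s)$ is the dry time in $[s-n^{5/4},s+W]$. Lemma 2 gives $\mathbb E[e^{\zeta G^+(s)}]\le e^{O(n^{3/4})}$. The distortion is at most $\rho^{-\Delta+o(1)}$, and (19) follows as $\Delta\uparrow\min\{b,\theta+\eta d\}$. ∎

**Remark 2.** In the range of Theorem 2(a), and for large $\rho$, we obtain $D_{\rm sp}/D^*\ge c\,e^{(1-\eta)\delta W}$. By (17) and (19), mismatch adaptation needs $1/\eta$ times the optimal delay to reach any exponent in $(\theta,b]$. This factor tends to infinity as $\theta\uparrow b$.

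## V. The Critical Leakage Rate

The main leaky example of [1] has $b=\delta=1$ and $\ell(z)=1-e^{-z}$, so $\theta=b$. In this case the exponent is $b$ even without delay, and the separation appears in the logarithmic factor.

**Theorem 4.** *Let $\theta=b$ and $\rho\to\infty$.*

*(a) If $\delta W=d\ln\ln\rho$ with $d\ge0$ fixed, then $D^*(\rho,W)=\rho^{-b}(\ln\rho)^{(b+1-d)_++o(1)}$, and a layered policy attains this.*

*(b) If $W=o((\ln\ln\rho)^2)$, then $D_{\rm sp}(\rho,W)=\rho^{-b}(\ln\rho)^{b+1+o(1)}$.*

*Proof.* Here $\delta=b\gamma$.

*Lower bound in (a).* Let $t=(n-\ln n)/\gamma$. By (22), $C(a)\le\delta(t-a)_++bn\,e^{\gamma a}p(a)$. Then (4) and (9) give $\int_0^tx\le\delta t^2/2+bc_0n$. By Jensen's inequality,

$$\int_0^te^{-\delta a-x(a)}da\ge t\,e^{-\delta t-bc_0n/t}\ge c\,n^{b+1}\rho^{-b}.$$

Thus $D^*\ge c\,n^{b+1}\rho^{-b}e^{-\delta W}$. Also $D^*\ge c\rho^{-b}$ by (6).

*Upper bounds.* Put $h=(\ln n)^2$, and in gap $j$ use

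$$p(a)=\epsilon Y_je^{-\gamma a}\big(h^{-1}\mathbf 1\{a\le h\}+n^{-1}\mathbf 1\{a\le n/\gamma\}\big).$$

For a small constant $\epsilon$, (3) gives $Y\ge Y_je^{-\gamma a}/2$. Hence Lemma 1 applies, and $p=O(Y)$.

Call a time *early* if its age is at most $h$, and *late* otherwise. The quantity $e^{-\delta a-C(a)}$ is $O(h^b(\rho Y_j)^{-b})$ for $a\le h$, and $O(n^b(\rho Y_j)^{-b})$ for $a\le n/\gamma$. Ages above $n/\gamma$ have probability $\rho^{-b}$. Therefore

$$\mathbb E[e^{-C};\text{early}]=O(h^{b+1}\rho^{-b}),\qquad \mathbb E[e^{-C};\text{late}]=O(n^{b+1}\rho^{-b}).$$

Taking $x=C$ proves the upper bound in (b), and in (a) for $d=0$.

Now let $d>0$. Call $t$ a *donor* if $t-W$ is late and a packet arrives in $(t-W,t]$. At a donor time, give $\min\{C(t),(b+1)\ln n\}$ to symbol $t-W$. All other rate goes to symbol $t$. Since $W\le h$ for large $n$, donors are early.

Suppose $s$ is late and a packet of size at least $e^{-\sqrt n}$ arrives in $(s,s+W]$. At time $s+W$ we then have $Y\ge e^{-O(\sqrt n)}$ and $p\ge\epsilon Y/h$, so symbol $s$ receives the full $(b+1)\ln n$. The probability of no such packet is $(1+o(1))n^{-d}$, independently of the history up to $s$. Late symbols therefore contribute $O(\rho^{-b}(n^{b+1-d}+1))$.

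A donor's own distortion grows by a factor of at most $n^{b+1}$. Gap $j$ can contain a donor only on the event $\mathcal B_j$ that no packet arrives in $(T_j-h,T_j-W)$. This event has probability $e^{-\delta(h-W)}$, so Lemma 1 and Hölder's inequality give $\mathbb E[Y_j^{-b};\mathcal B_j]=O(e^{-ch})$. Donors thus contribute $O(n^{b+1}h^{b+1}e^{-ch}\rho^{-b})=o(\rho^{-b})$.

The total distortion is $O(\rho^{-b}(h^{b+1}+n^{b+1-d}))$, which proves (a).

*Lower bound in (b).* Fix $0<\lambda<1$, and put $r_0=n^\lambda$. Apply Lemma 4 with

$$H=bn-(b+1)\ln r_0,\qquad u=0,\qquad t=(H-r_0)/\delta.$$

Then $r=H-\delta a$ ranges over $[r_0,H]$. For large $n$, (22) with $V=re^{\gamma a}p(a)$ gives

$$C(a)\le r+(b+1)\ln r_0-b\ln r+br\,e^{\gamma a}p(a).$$

Also $r+\ln r\le\Psi(r)\le2r$ on this range. The bracket in (20) is therefore at least

$$\frac{b+1}{2\delta}\int_{r_0}^H\frac{\ln(r/r_0)}{r}\,dr-bc_0-W=\frac{b+1}{4\delta}\Big(\ln\frac H{r_0}\Big)^2-bc_0-W.$$

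This exceeds one for large $n$, since $\ln(H/r_0)\sim(1-\lambda)\ln n$. Hence $D_{\rm sp}\ge\delta e^{-H}=\delta\rho^{-b}n^{\lambda(b+1)}$. Let $\lambda\uparrow1$. ∎

## VI. Numerical Values

Table I evaluates (17) and (19) for $b=1$ and $\ell(z)=1-e^{-z}$, so that $\theta=\delta$. The entries hold for every capacity $L$ and every packet law satisfying [E2].

**Table I.** Smallest value of $W/\ln\rho$ that gives the full exponent 1. The last column is the best single-pass exponent at the deadline where layering first reaches 1.

| $\delta$ | $\eta$ | Layered | Single-pass | Single-pass exponent |
|---|---|---|---|---|
| 0.25 | 0.869 | 3.000 | 3.452 | 0.902 |
| 0.50 | 0.721 | 1.000 | 1.386 | 0.861 |
| 0.75 | 0.541 | 0.333 | 0.616 | 0.885 |
| 0.90 | 0.391 | 0.111 | 0.284 | 0.939 |

For example, take $\delta=1/2$ and $W=\ln\rho$. A constant mismatch factor has exponent $1/2$, the best adaptive mismatch factor has exponent $1/2+1/(4\ln2)\approx0.861$, and layering has exponent $1$.

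## VII. Conclusion

When $\theta<b$, leakage limits a constant mismatch factor to distortion of order $\rho^{-\theta}$. At high SNR, each unit of delay then reduces the minimum distortion by a factor $e^{-\delta}$, until the deadline-free level is reached near $W=(b-\theta)\ln\rho/\delta$. In the exponent, mismatch adaptation recovers exactly the fraction $\eta$ of this gain, while successive refinement recovers all of it.

In the transition window $\delta W=(b-\theta+o(1))\ln\rho$ we have determined only the exponent, and the leading constant for single-pass policies with a positive deadline also remains open. Leakage rates that do not vanish as the charge tends to zero, such as the constant and decreasing rates simulated in [1], are not covered by [L1].

## Appendix A

*Proof of Lemma 1.* Put $\xi_j=\phi(\min\{E_j,L\})$, so that $Y_j\ge\xi_j$ and $\mathbb E[\xi_j^{-\nu}]<\infty$. Let $r=\theta-\nu/2>0$, and take an integer $k\ge r/\nu$. Packets never lower $Y$, so the hypothesis gives

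$$Y_j\ge\epsilon^ke^{-\gamma(T_j-T_{j-k})}\xi_{j-i}\qquad(1\le i\le k).$$

Multiplying powers of these bounds,

$$Y_j^{-\nu-r}\le\epsilon^{-kr}\,\xi_j^{-\nu}\,e^{\gamma r(T_j-T_{j-k})}\prod_{i=1}^k\xi_{j-i}^{-r/k}.$$

The factors are independent. They are integrable because $\gamma r<\delta$ and $r/k\le\nu$. Finally, $\nu+r=\theta+\nu/2$. ∎

*Proof of Lemma 2.* Let $F(a)=1+Ba/h$ and $\psi(a)=\zeta\min\{1,a/h\}$. The generator of $A$ sends $F$ to $F'+\delta'(F(0)-F)$, and

$$F'+\delta'(F(0)-F)+\psi F\le\frac Bh+\frac ah\,(-\delta'B+\zeta+\zeta B)=\frac Bh\le\frac BhF.$$

Hence $F(A(t))\exp\big(\int_0^t\psi(A(v))\,dv-Bt/h\big)$ is a nonnegative supermartingale. The claim follows from $F\ge1$. ∎

## Appendix B

*Proof of Lemma 3.* Filling packets divide the arrival process into i.i.d. cycles, and each cycle starts with a full battery under every policy. Thus $\bar C$ is the supremum of the expected integral of $C$ over one cycle, divided by the mean cycle length. Repeating a nearly optimal rule in every cycle gives a policy $p_1$, with charge $Z_1$, such that

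$$\mathbb E[b\ln(1+\rho p_1)]\ge\bar C-\epsilon_1/2.$$

Let $M=\max|\ell''|$, and let $U(t)$ be the time since the last filling packet. For $0<\epsilon<1/2$, define

$$\beta=\frac{1-\epsilon}{1-\epsilon+\epsilon e^{2MLU}},\qquad Z_2=\epsilon e_0e^{-\gamma'A},\qquad \tilde Z=\beta Z_1+Z_2.$$

Then $\beta\le1-\epsilon$ and $Z_2\le(1-\beta)L$, so $0<\tilde Z\le L$. Between packets, $\dot\beta=-2ML\beta(1-\beta)$. We use the power

$$p=\beta p_1+\tfrac12(\gamma'-\gamma)Z_2.$$

It has the required lower bound, with a constant independent of $\rho$.

To check feasibility, note that $\ell(0)=0$ and $|\ell''|\le M$ imply

$$\ell(\tilde Z)\le\ell(\beta Z_1)+\ell(Z_2)+M\beta Z_1Z_2,\qquad \ell(\beta Z_1)\le\beta\ell(Z_1)+\tfrac12M\beta(1-\beta)Z_1^2.$$

The two error terms sum to at most $2ML\beta(1-\beta)Z_1=-\dot\beta Z_1$. For small $\epsilon$ we also have $\ell(Z_2)\le\frac12(\gamma+\gamma')Z_2$. Between packets, therefore,

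$$\frac{d\tilde Z}{dt}=\dot\beta Z_1-\beta p_1-\beta\ell(Z_1)-\gamma'Z_2\le-p-\ell(\tilde Z).$$

At a packet of size $E$, the jump of $\tilde Z$ is at most $E$. Indeed, it is at most $\beta E$ if $E<e_0$, at most $\beta E+\epsilon e_0$ if $e_0\le E<L$, and at most $L$ if $E\ge L$. By comparison, the true charge under $p$ stays at or above $\tilde Z$, so $p$ is feasible.

Finally, $\ln(1+\rho p)\ge\ln(1+\rho p_1)-\ln(1/\beta)$. Since $U$ is integrable, dominated convergence gives

$$\mathbb E[\ln(1/\beta)]\le\mathbb E[\ln(1+2\epsilon e^{2MLU})]\to0\qquad(\epsilon\downarrow0).$$

This bound does not involve $\rho$. Choosing $\epsilon$ so that it is at most $\epsilon_1/(2b)$ completes the proof. ∎
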